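\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pro}{\mathbf{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\qed}{\hfill\ensuremath{\Box}}
\newcommand{\pf}{\noindent\emph{Proof:} }
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}

\begin{document}

\title{Learning to Share Bandwidth among Constrained User Classes under Fading with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study opportunistic bandwidth sharing among several classes of downlink users, when the base station sees user locations and delivered data volumes but not the fading. A concave utility of the throughputs is to be maximized, subject to a minimum throughput for each class. For two classes and Markov fading, Chattopadhyay, B{\l}aszczyszyn and Altman gave a learning algorithm that comes asymptotically close to the best location-based policy. That policy can lose an arbitrarily large factor against causal policies that use the feedback.

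For a finite action set, we give one algorithm with two guarantees against the best causal policy. First, if the locations and rates are stationary, ergodic and integrable, and the requirements are strictly feasible, it almost surely meets the requirements and attains the optimal utility in the limit. Second, suppose that states and reports lie in known finite sets and are driven by an unknown finite irreducible Markov chain with a forgetting (subrectangularity) property. Then, for any feasible requirements, the cumulative shortfall of every class at time $T$ is almost surely at most $T^{1/2+o(1)}$. The main tool is a theorem showing that every point of the throughput region of such a chain can be tracked along the sample path at this rate. The exponent $1/2$ cannot be lowered, and strict feasibility cannot be dropped from the first guarantee. The algorithm is not computationally efficient.
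\end{abstract}

\section{Introduction}

A cellular base station serves users with different needs. Static users expect a steady rate. Users in vehicles pass quickly through good and bad spots, and their channels are hard to measure. The base station can still observe where its users are and how much data they receive, and it is natural to learn from these observations how to divide the bandwidth.

Chattopadhyay, B{\l}aszczyszyn and Altman \cite{cba} consider maximizing the throughput of mobile users while guaranteeing a throughput $R_0$ to static users. Their main result \cite[Theorem 4 and Corollary 1]{cba} concerns a two timescale stochastic approximation scheme under bounded ergodic Markov fading. The scheme converges almost surely. As its exploration probability tends to zero, its throughputs tend to those of the best policy that uses only the current locations.

This leaves room for improvement in three respects. When fading has memory, past deliveries predict future rates, so the best location-based policy is in general not optimal. No rate of convergence is given, and each fixed exploration probability leaves a permanent loss. Finally, the model has two classes and finitely many states, and one tuning parameter must be smaller than a gap that depends on the unknown rates.

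We address all three. Our benchmark is the best causal policy that knows the law of the system. The main difficulty comes from the constraints. A policy for a channel with memory builds up knowledge that can be lost when the policy is changed, so a Lagrange multiplier cannot be adjusted freely. We instead steer the whole throughput vector, using the geometry of the boundary of the throughput region.

\subsection{Related Work}

With the benchmark of \cite{cba}, the problem is a constrained contextual bandit. For independent contexts and rewards, logarithmic regret is known under various conditions \cite{wu,chen24,general}. These results do not compete with policies that exploit channel memory. Li and Neely \cite{lineely} give inner and outer bounds on the throughput region of ON/OFF Markov channels with acknowledgement feedback.

Several works use the causal benchmark without constraints. Ortner et al.\ \cite{ortner} obtain $\widetilde O(\sqrt T)$ regret for independent Markov arms whose states are seen when played. For mixing rewards, \cite{gk} approximates the best policy by the best arm. For hidden chains with positive transitions and rank conditions, the regret bound $\widetilde O(T^{2/3})$ of \cite{zhou} has been improved to $\widetilde O(\sqrt T)$ \cite{russo1,russo2}.

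With a constraint and a fully observed state, $\widetilde O(\sqrt T)$ regret and violation are known \cite{cjl,ybl}. Those bounds involve the separate reward and cost bias spans of an optimal stationary policy. With a hidden state, the closest result is that of Zaccaria et al.\ \cite{zac}. It treats a discounted problem under filter stability and strict feasibility, and its bounds contain an error due to a finite memory window.

\emph{We know of no earlier result that gives the rate $T^{1/2+o(1)}$ for an average-reward constrained problem with an unknown hidden chain, or the constrained causal optimum for all strictly feasible stationary ergodic systems.}

We borrow several ideas. Steering a vector average is due to Blackwell \cite{blackwell}, and covering a boundary by caps is classical in convex geometry \cite{bl}. Subrectangularity is due to Kaijser \cite{kaijser}, and Platzman \cite{platzman} used it to bound relative values. Analyticity of hidden Markov filters appears in \cite{hm}. Optimism over a likelihood confidence set is used in \cite{omle}, and our determinant count is the eluder dimension argument of \cite{rvr}. Testing candidates against the rewards they promise appears in \cite{rh,odc}.

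\subsection{Organization and Our Contribution}

\begin{itemize}
\item Section~\ref{sec:model} gives the model and the two assumptions that we use.
\item Section~\ref{sec:known} treats a known model satisfying Assumption~\ref{as:fin}. It shows that every point of the throughput region can be tracked for $N$ slots within $O(\sqrt N\log N)$, in all classes at once (Theorem~\ref{thm:track}).
\item Section~\ref{sec:learn} gives the learning algorithm and our main result (Theorem~\ref{thm:main}). The algorithm attains the causal optimum for strictly feasible stationary ergodic systems. Under Assumption~\ref{as:fin}, its shortfall is $T^{1/2+o(1)}$.
\item Section~\ref{sec:disc} shows that the exponent $1/2$ is optimal, and that strict feasibility is needed in the ergodic case (Theorem~\ref{thm:lower}).
\item Section~\ref{sec:concl} concludes. The proofs are in the appendix.
\end{itemize}

\section{System Model}\label{sec:model}

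Vector inequalities are coordinatewise, and $|\cdot|$ is the Euclidean norm.

\begin{itemize}
\item There are $d$ user classes and a finite set $\mathcal A$ of ways to allocate the bandwidth.
\item In slot $t$ the base station (BS) sees a state $s_t$ in a standard Borel space $\mathcal S$. It may record the positions and velocities of all users.
\item Action $a$ would deliver the data volumes $r_t(a)\in[0,\infty)^d$. The process $Z_t=(s_t,(r_t(a))_{a\in\mathcal A})$ does not depend on the actions.
\item The BS chooses $a_t$ and then sees only $r_t:=r_t(a_t)$. A (causal) \emph{policy} may use $s_t$, all earlier observations and a private random seed. We write $\bar r_T=T^{-1}\sum_{t\le T}r_t$.
\item The BS is given requirements $R\in[0,\infty)^d$ and a continuous, concave, nondecreasing utility $U:[0,\infty)^d\to\mathbb R$.
\end{itemize}

The problem of \cite{cba} has $d=2$, $R=(0,R_0)$ and $U(x)=x_1$. Its two actions give the whole band to the mobile class or to the static class.

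\begin{assumption}\label{as:erg}
The process $(Z_t)$ is stationary and ergodic, and $\E|r_1(a)|<\infty$ for all $a$.
\end{assumption}

We read the fading assumption of \cite{cba} as saying that the joint fading process is ergodic and independent of the i.i.d.\ arrivals. The stationary version of that model then satisfies Assumption~\ref{as:erg}. So do models with Rayleigh fading or a continuum of velocities.

For rates of convergence we use a finite model. A \emph{letter} is a triple $o=(s,a,r)$, which records one slot.

\begin{assumption}\label{as:fin}
The states and rates lie in known finite sets $\mathcal S$ and $\mathcal R\subset[0,1]^d$. There is an irreducible Markov chain $X_t$ on $\{1,\dots,k\}$, with transition matrix $P$, such that $s_t=s(X_t)$ and $r_t(a)=r(X_t,a)$. For a letter $o=(s,a,r)$, let $D_o$ be the diagonal indicator matrix of $\{\sigma:s(\sigma)=s,\ r(\sigma,a)=r\}$. There is an $m$ such that, for all letters $o_1,\dots,o_m$, the support of
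\begin{equation}\label{eq:rect}
D_{o_1}P\,D_{o_2}P\cdots D_{o_m}P
\end{equation}
is a Cartesian product, possibly empty.
\end{assumption}

The BS does not know $k$, $m$, $P$ or the maps $s(\cdot)$ and $r(\cdot,\cdot)$. No rank or identifiability condition is imposed. Suppose that $s_t$ is a finite irreducible chain independent of a finite fading chain. Then Assumption~\ref{as:fin} holds in each of the following cases.
\begin{itemize}
\item All fading transitions have positive probability. The rates may be arbitrary functions, and $m=1$.
\item The fading chain is irreducible and aperiodic, and the reports are noisy, with a set of possible values that does not depend on the fading state. The noise is included in $X_t$.
\item The links fade as independent irreducible aperiodic chains, and a report gives exactly the states of the links in use. For large $m$, \eqref{eq:rect} is a Kronecker product of matrices that are positive or of rank at most one.
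\end{itemize}

For $K\ge2$, let $\Theta_K$ be the set of such models with $k\le K$, $m\le K$, and all nonzero entries of $P$ at least $1/K$. A product support remains one after multiplication by a nonnegative matrix, so we may take $m=K$. Every model satisfying Assumption~\ref{as:fin} lies in $\Theta_K$ for all large $K$.

\section{Opportunistic Bandwidth Allocation Under Perfect Knowledge of the Model}\label{sec:known}

\subsection{The Throughput Region}

The \emph{throughput region} $\C$ is the closure of the set of all vectors $\E\bar r_n$, over all $n$ and all policies, computed under the stationary law. The constrained problem is
\begin{equation}\label{eq:opt}
U^*=\max\{U(x):x\in\C,\ x\ge R\}.
\end{equation}
It is \emph{feasible} if some $x\in\C$ has $x\ge R$, and \emph{strictly feasible} if some $x\in\C$ has $x>R$ in every coordinate.

For each history length, fix a countable algebra that generates the Borel sets of histories. A \emph{simple rule} is a deterministic policy for finitely many slots whose decision sets belong to these algebras. There are countably many simple rules.

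\begin{lemma}\label{lem:region}
Under Assumption~\ref{as:erg}, $\C$ is compact and convex. Each of its points is a limit of mean throughputs of simple rules whose lengths tend to infinity.
\end{lemma}
\pf See Appendix~\ref{app:region}.

Hence every policy with $\liminf\E\bar r_T\ge R$ has $\limsup U(\E\bar r_T)\le U^*$.

Let $U^{\rm loc}$ be the optimum over randomized policies that use only $s_t$. This is the benchmark of \cite{cba}. Clearly $U^{\rm loc}\le U^*$, and the ratio can be arbitrarily large, as the following example shows.

Take a constant state, and give the two classes independent ON/OFF channels. Each is ON with probability $q<1/2$ and is redrawn with probability $\gamma$ in every slot. Let $R_0=q(1-2q)$, so that $U^{\rm loc}=2q^2$. Now use blocks of $n=\lceil1/q\rceil$ slots. Serve the mobile class in the first slot. Keep serving it for the block if it was ON, and otherwise serve the static class. The static throughput is at least $q(1-q)^2\ge R_0$, and the mobile throughput is at least $q(1-\gamma)^n$. Its ratio to $U^{\rm loc}$ is close to $1/(2q)$ for small $\gamma$.

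\subsection{The Optimality Equation}

Fix a model in $\Theta_K$. The \emph{belief} $b_t$ is the conditional law of $X_t$ given $s_t$ and the past observations. Let $\mathcal B$ be the set of laws on $\{1,\dots,k\}$ on whose support $s(\cdot)$ is constant. Put
\[
\lambda(w)=\max_{x\in\C}w\cdot x,\qquad H=3\sqrt d\,K^{2K+1}.
\]

\begin{lemma}\label{lem:acoe}
For every $w\in\mathbb R^d$ there is a function $h_w:\mathcal B\to[0,H|w|]$ such that
\begin{equation}\label{eq:acoe}
\lambda(w)+h_w(b)=\max_{a}\E\big[w\cdot r_t+h_w(b_{t+1})\mid b_t=b,\ a_t=a\big].
\end{equation}
\end{lemma}
\pf See Appendix~\ref{app:acoe}.

\subsection{Tracking a Point of the Region}

Equation \eqref{eq:acoe} controls only the combination $w\cdot r_t$. Under its optimal policy the individual classes may drift for a long time. The usual remedy is to update $w$ every $n$ slots. Each update can cost $H$, and the usual analysis gives a deviation of order $HN/n+\sqrt{nN}$ after $N$ slots. This is at best of order $N^{2/3}$. The next theorem reaches the square root.

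\begin{theorem}\label{thm:track}
There is a constant $C_d$, depending only on $d$, with the following property. Fix a model in $\Theta_K$, an initial distribution, $v\in\C$, $N\ge2$ and $B\ge\log N$. Then some deterministic policy satisfies
\[
\Pro\Big(\max_{T\le N}\Big|\sum_{t\le T}(r_t-v)\Big|>C_d\,B\sqrt{HN}\Big)\le e^{-B}.
\]
\end{theorem}
\pf See Appendix~\ref{app:track}.

\emph{Remark:} The proof writes $v$, up to a small error, as a convex combination of centres of thin caps of $\C$. Along an axis on which a cap is wide, the throughput can fluctuate strongly, but it can also be corrected strongly. We show that the variance is bounded by a multiple of the available correction, plus a negligible term. No smoothness of $\C$ is needed, and no bias bound for the individual classes under an optimal policy is assumed.

\section{Learning Algorithm for the Constrained Problem}\label{sec:learn}

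\subsection{Promises and Stints}

Epoch $j\ge1$ consists of the $N=2^j$ slots from $2^j$ to $2^{j+1}-1$. Fix a nondecreasing sequence of integers with $2\le K_j\le\max\{2,(\log j)^{1/4}\}$. In epoch $j$ we use
\[
K=K_j,\qquad M=\text{the least power of two with }M\ge j^{K^2+2},\qquad \Delta=M^3\sqrt N .
\]

The algorithm runs a succession of \emph{stints}. A stint starts a policy from scratch. It carries a \emph{promise} $v\ge R$ and a \emph{level} $u\le U(v)$. Its \emph{deficit} is the sum of $v-r_t$ over its slots so far. It \emph{fails} when some coordinate of the deficit first exceeds $\Delta$. There are two kinds of stints.

\emph{Model stints} run the policy of Theorem~\ref{thm:track} for some $\theta\in\Theta_K$, whose region we denote by $\C_\theta$. After an observation that is impossible under $\theta$, they use a fixed default action. The \emph{word} of a stint is its sequence of letters $\omega=(o_1,\dots,o_\ell)$. Its likelihood is
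\[
L_\theta(\omega)=k^{-1}\ind^{\mathsf T}D_{o_1}P\cdots D_{o_{\ell-1}}PD_{o_\ell}\ind .
\]
A model $\theta\in\Theta_K$ is \emph{plausible} if $L_\theta(\omega)\ge e^{-M}\max_{\theta'\in\Theta_K}L_{\theta'}(\omega)$ for the word $\omega$ of every model stint that has failed in the current epoch.

\emph{Trials} come from a fixed catalogue of triples $(\pi_i,v_i,u_i)$, $i\ge1$. For every simple rule $\pi$ and every $v\in R+\mathbb Q_{\ge0}^d$, the catalogue contains triples $(\pi,v,u)$ whose levels $u$ are dense in $(-\infty,U(v)]$. We take all levels distinct, and order the catalogue so that $|v_i|\le|R|+i$. A trial of entry $i$ has promise $v_i$ and level $u_i$. It runs $\pi_i$ repeatedly. After each repetition a fresh fair coin decides whether to insert one slot with the default action.

\subsection{The Learning Algorithm}

In slot $1$, and in the finitely many epochs with $M^{K+1}>N$, the actions are arbitrary.

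\begin{algorithm}\label{alg}
At the start of an epoch, end any running stint. Rank the first $K$ catalogue entries by decreasing level. For the entry of rank $\nu$, cut the epoch into $M^{\nu+1}$ equal windows, and independently mark one uniformly random slot in each window. In every slot do the following, with steps 1 and 2 preceding the observation of $s_t$.
\begin{enumerate}
\item \emph{(Starting a model stint.)} Suppose that no stint is running, finite sets $\mathcal S$ and $\mathcal R$ were supplied, and fewer than $M$ model stints have failed in this epoch. Among plausible $\theta$ and $v\in\C_\theta$ with $v\ge R$, choose a pair maximizing $U(v)$, if any pair exists. Start a stint with promise $v$ and level $U(v)$. It runs the policy of Theorem~\ref{thm:track} for $\theta$, $v$, $N$, $B=2M^2$ and the uniform initial distribution.
\item \emph{(Starting a trial.)} If some entries have marked this slot, take the one of highest level. If no stint is running, or if this level exceeds that of the running stint, interrupt the running stint and start a trial of this entry.
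\item \emph{(Allocation.)} Use the action of the running stint, or the default action if there is none. End the stint if it fails.\qed
\end{enumerate}
\end{algorithm}

\subsection{Optimality of the Learning Algorithm}

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg} with $K_j\to\infty$.
\begin{enumerate}
\item[(i)] If Assumption~\ref{as:erg} holds and \eqref{eq:opt} is strictly feasible, then almost surely
\[
\liminf_{T\to\infty}\bar r_T\ge R\qquad\text{and}\qquad\liminf_{T\to\infty}U(\bar r_T)\ge U^*.
\]
\item[(ii)] Suppose that Assumption~\ref{as:fin} holds, with any initial distribution, and that \eqref{eq:opt} is feasible. Then there are a random variable $\Gamma$ with finite mean and random vectors $v_T\ge R$ with $U(v_T)\ge U^*$ such that, almost surely, for all $T\ge2$,
\begin{equation}\label{eq:rate}
\sum_{t\le T}r_t\ \ge\ Tv_T-\Big(\Gamma+\sqrt T\,(\log_2T)^{5K^3}\Big)\ind,\qquad K=K_{\lfloor\log_2T\rfloor}.
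\end{equation}
The mean of $\Gamma$ is bounded uniformly over each class $\Theta_{K_0}$.
\end{enumerate}
Part (ii) also holds for a constant sequence $K_j=K$ if the true model lies in $\Theta_K$.
\end{theorem}
\pf See Appendix~\ref{app:main}.

\begin{corollary}
Consider the two-class problem of \cite{cba} under Assumption~\ref{as:erg} and strict feasibility. Algorithm~\ref{alg}, with $K_j\to\infty$, meets the constraint on the expected static throughput. Its expected mobile throughput converges to $U^*\ge U^{\rm loc}$.
\end{corollary}
\pf Fatou's lemma and part (i) give the lower bounds. The observation after Lemma~\ref{lem:region} gives the upper bound.\qed

\subsection{Remarks on Theorem~\ref{thm:main}}

\begin{itemize}
\item \emph{The rate.} The error term in \eqref{eq:rate} is $T^{1/2+o(1)}$, and the exponent of the logarithm may be made to grow as slowly as we wish. The term bounds the violation of every constraint. If $U$ is Lipschitz, a constant multiple of it also bounds $T(U^*-U(\bar r_T))$.
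\item \emph{Initial conditions.} The proof of (i) uses the realized process $Z$ only through the convergence of countably many ergodic averages. So (i) holds for any law that agrees with the stationary one on shift-invariant events. This includes a positive Harris recurrent chain started at any point.
\item \emph{Fairness.} The utility $\sum_ix_i^\alpha$ with $0<\alpha<1$ is allowed. Fractional divisions of the band from a finite grid may be included in $\mathcal A$.
\item \emph{Relation to \cite{cba}.} Our conclusions concern delivered throughput. We do not prove convergence of the iterates of \cite{cba}, which describe location-based policies.
\end{itemize}

\section{Additional Discussion}\label{sec:disc}

\subsection{Limits on Any Algorithm}

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(i)] Consider the two-class problem of \cite{cba} with $R_0=1/2$. For every policy and every $T$, there is a strictly feasible model in $\Theta_6$ for which
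\[
\max\{U^*-\E\bar r_{T,1},\ R_0-\E\bar r_{T,2}\}\ge\frac1{48\sqrt T}.
\]
\item[(ii)] With two classes and three actions, there are $R$ and a linear $U$ for which no policy satisfies the conclusion of Theorem~\ref{thm:main}(i) on all feasible systems obeying Assumption~\ref{as:erg}.
\end{enumerate}
\end{theorem}
\pf See Appendix~\ref{app:lower}.

Thus requirements on the boundary of the region can be handled under Assumption~\ref{as:fin}, but not under ergodicity alone.

\subsection{Computation}

Algorithm~\ref{alg} optimizes over hidden Markov models and plans in belief space. We make no claim about its running time, and its constants grow quickly with $K$. The scheme of \cite{cba} is far cheaper to run.

\section{Conclusion}\label{sec:concl}

We have shown that the constrained optimum over all causal policies can be learned from locations and delivery reports, for any number of user classes. For strictly feasible stationary ergodic systems it is attained almost surely. For finite hidden chains satisfying Assumption~\ref{as:fin}, it is attained with the optimal exponent $1/2$. Two questions remain open: (i) whether the same exponent holds for every fixed finite irreducible chain, without the condition on \eqref{eq:rect}; and (ii) for which fading models the guarantee can be achieved in polynomial time.

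\appendices

\section{Proof of Lemma~\ref{lem:region}}\label{app:region}

The region is bounded, since $\E\bar r_n\le\sum_a\E r_1(a)$. Conditioning on the seed shows that it lies in the closed convex hull of the means of deterministic policies. Run finitely many deterministic policies in succession, each from scratch. By stationarity, the resulting mean is the length-weighted average of their means. So every rational convex combination of such means is the mean of deterministic policies of arbitrarily large length. This proves convexity, and also the density of these means.

Now fix a deterministic $n$-slot policy. Each of its decision functions can be replaced by one with decision sets in the chosen algebra, so that the two differ with probability at most $\delta$ under the original history law. The two runs then agree except with probability $n\delta$. By integrability, their means become equal as $\delta\to0$.\qed

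\section{Proof of Lemma~\ref{lem:acoe}}\label{app:acoe}

The reward $w\cdot r_t$ lies in an interval of length $\sqrt d|w|$. Rescale it to $[0,1]$. Let $J$ be the optimal value with discount $\gamma<1$, and let $\overline J$ and $\underline J$ be its supremum and infimum on $\mathcal B$. On each simplex of $\mathcal B$, $J$ is a supremum of linear functions. Hence it is convex, and $\overline J$ is attained at a point mass, say at $\sigma_0$.

Play optimally from $\sigma_0$ for $K$ slots. Some possible letters $o_1,\dots,o_K$ and next state $s$ lead to a belief $\bar b$ with $J(\bar b)\ge\overline J-K$. Restrict the matrix \eqref{eq:rect} for these letters to the columns with state $s$. Its support is a product $I\times I'$, its nonzero entries are at least $K^{-K}$, and its row sums are at most one. The belief $\bar b$ is proportional to row $\sigma_0$, so $\bar b\ge K^{-K}$ on $I'$.

For any $b'$ supported on $I'$ we can therefore write $\bar b=K^{-K}b'+(1-K^{-K})b''$ with $b''\in\mathcal B$. Convexity gives $J(b')\ge\overline J-K^{K+1}$.

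From any belief $b$, irreducibility gives an $l<K$ such that the chain is at $\sigma_0$ after $l$ slots with probability at least $K^{-K}$. Wait $l$ slots, and then play the actions of $o_1,\dots,o_K$. With probability at least $K^{-2K}$ these letters and $s$ are observed, and the belief is then supported on $I'$. Since $(1-\gamma^{2K})J\le2K$,
\[
J(b)\ge\underline J+K^{-2K}\big(\overline J-K^{K+1}-\underline J\big)-2K.
\]
Taking the infimum over $b$ yields $\overline J-\underline J\le3K^{2K+1}$.

By Tychonoff's theorem, $(1-\gamma)\underline J$ and $J-\underline J$ converge pointwise along a subnet as $\gamma\uparrow1$. The discounted Bellman equation contains only finite sums and a finite maximum, so we may pass to the limit in it. Undoing the rescaling gives \eqref{eq:acoe}, with some constant $\lambda'$ in place of $\lambda(w)$.

Summing this equation shows that, from any initial distribution,
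\begin{equation}\label{eq:finite}
\Big|\max_{\text{policies}}w\cdot\E\bar r_n-\lambda'\Big|\le H|w|/n .
\end{equation}
Under the stationary law, any $n$-slot mean is also an $nl$-slot mean for every $l$, by repetition. Hence \eqref{eq:finite} gives $\lambda'=\lambda(w)$.\qed

\section{Proof of Theorem~\ref{thm:track}}\label{app:track}

The claim is trivial if $N<H$, so let $N\ge H$. Divide time into $F=\lceil N/n\rceil$ frames of $n=\lceil\sqrt{HN}\rceil$ slots, and put $\epsilon=H/n$. Then $n\le N$, $\epsilon\le1$ and $F\epsilon\le2$.

\subsection{Aiming at a point}

From any belief, the expected frame averages of randomized policies form a compact convex set. By \eqref{eq:finite}, its support function is at least $\lambda(w)-\epsilon|w|$. By separation, for every $x\in\C$ some frame policy has expected average within $\epsilon$ of $x$. We say that such a policy \emph{aims at} $x$.

\subsection{Caps}

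For a unit vector $w$, consider the cap $\mathcal K=\{x\in\C:w\cdot x\ge\lambda(w)-\epsilon\}$. John's theorem \cite{john}, applied in the affine hull of $\mathcal K$, gives a point $c$ and a possibly degenerate ellipsoid $\mathcal E$, centred at the origin, with
\[
c+\mathcal E\subset\mathcal K\subset c+d\,\mathcal E .
\]
We call $c$ a \emph{cap centre}. Let $e_1,\dots,e_d$ be orthonormal principal axes of $\mathcal E$, with semi-axis lengths $\ell_i\in[0,\sqrt d]$.

\begin{lemma}\label{lem:var}
Suppose that a frame policy aims at a point of $\mathcal K$, and let $z_i=e_i\cdot(\bar r_n-c)$. Then $\E z_i^2\le A(\ell_i+\epsilon)$, where $A=65d^{3/2}$.
\end{lemma}

\pf Drop the index $i$. Let $x_0\in\C$ maximize $w\cdot x$. Take any $x\in\C$ and put $\eta=\lambda(w)-w\cdot x$. If $\eta>\epsilon$, then $x_0+(\epsilon/\eta)(x-x_0)\in\mathcal K$, and otherwise $x\in\mathcal K$. In both cases
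\[
|e\cdot(x-c)|\le d\ell+2d\ell\,\eta/\epsilon .
\]
Put $\gamma=\epsilon/(2d(\ell+\epsilon))\le1/2$. Then $\gamma|e\cdot(x-c)|\le\epsilon/2+\eta$ for all $x\in\C$, and hence
\begin{equation}\label{eq:tilt}
\lambda(w\pm\gamma e)\le\lambda(w)\pm\gamma\,e\cdot c+\epsilon/2 .
\end{equation}

Let $\E_t$ condition on the seed and on the history up to and including $a_t$. Define the Bellman gap
\[
G_t=\lambda(w)+h_w(b_t)-\E_t[w\cdot r_t+h_w(b_{t+1})]\ge0 .
\]
The policy aims at a point of $\mathcal K$, so $\E\sum_{t\le n}G_t\le2n\epsilon+H=3H$.

Put $y_t=e\cdot(r_t-c)$ and $g^\pm=h_{w\pm\gamma e}-h_w$. Then $|y_t|\le\sqrt d$ and $|g^\pm|\le2H$. Apply \eqref{eq:acoe} with weight $w\pm\gamma e$, subtract the identity defining $G_t$, and use \eqref{eq:tilt}. This gives
\begin{equation}\label{eq:two}
\pm\gamma\,\E_ty_t\le G_t+\epsilon/2+\E_t[g^\pm(b_t)-g^\pm(b_{t+1})].
\end{equation}

Let $Y_t=y_1+\dots+y_t$, with positive and negative parts $Y_t^\pm\le n\sqrt d$. Summation by parts gives
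\[
\sum_{t\le n}Y_{t-1}^\pm\big(g^\pm(b_t)-g^\pm(b_{t+1})\big)
=\sum_{t\le n}(Y_t^\pm-Y_{t-1}^\pm)g^\pm(b_{t+1})-Y_n^\pm g^\pm(b_{n+1})\le4\sqrt d\,nH .
\]
Multiply \eqref{eq:two} by $Y_{t-1}^\pm$, sum over $t$ and take expectations. We obtain
\[
\gamma\,\E\sum_{t\le n}Y_{t-1}^\pm(\pm y_t)\le\sqrt d\,n(3H+H/2)+4\sqrt d\,nH\le8\sqrt d\,nH .
\]
Finally, $Y_n^2=\sum_t(2Y_{t-1}^+y_t-2Y_{t-1}^-y_t+y_t^2)$. Therefore
\[
\E Y_n^2\le32\sqrt d\,nH/\gamma+dn\le65d^{3/2}n^2(\ell+\epsilon),
\]
where we used $n\epsilon=H\ge1$. Since $z=Y_n/n$, the lemma follows.\qed

\subsection{Tracking one cap centre}

Suppose that a fixed set of frames is assigned to the centre $c$. Let $Q_i$ be the sum of $z_i$ over the frames assigned to it so far. In the next such frame, aim at
\[
c-d^{-1/2}\sum_i\operatorname{sgn}(Q_i)\,\ell_ie_i\ \in\ c+\mathcal E .
\]
Conditionally on the past, $|\E z_i+\operatorname{sgn}(Q_i)\ell_i/\sqrt d|\le\epsilon$, and Lemma~\ref{lem:var} applies.

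Put $\kappa=1/(A\sqrt d)$. Then $|\kappa z_i|\le1$ and $\kappa^2A=\kappa/\sqrt d$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get
\begin{align*}
\E\cosh\kappa(Q_i+z_i)
&\le\cosh\kappa Q_i+\kappa(\E z_i)\sinh\kappa Q_i+\kappa^2(\E z_i^2)\cosh\kappa Q_i\\
&\le(1+2\kappa\epsilon)\cosh\kappa Q_i+\frac{\kappa\ell_i}{\sqrt d}\big(\cosh\kappa Q_i-|\sinh\kappa Q_i|\big)\\
&\le(1+\epsilon)\cosh\kappa Q_i+1 .
\end{align*}
Frames assigned elsewhere leave $Q_i$ unchanged. So $(1+\epsilon)^{-f}\cosh\kappa Q_i+F-f$, evaluated after $f$ frames, is a nonnegative supermartingale. The maximal inequality and $F\epsilon\le2$ give
\begin{equation}\label{eq:Q}
\Pro\Big(\max_{f\le F}|Q_i|\ge q\Big)\le2e^2(1+F)e^{-\kappa q}.
\end{equation}

\subsection{Combining centres}

For each unit vector $w$, the corresponding centre satisfies $w\cdot c\ge\lambda(w)-\epsilon$. Hence $v$ is within $\epsilon$ of the closed convex hull of all centres. By Carath\'eodory's theorem, it is within $2\epsilon$ of a convex combination $\sum_{l=0}^d\alpha_lc_l$ of centres.

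Let $n_l(f)$ count the frames among the first $f$ that are assigned to $c_l$. Assign frame $f$ to an index maximizing $f\alpha_l-n_l(f-1)$. This maximum is positive. By induction, the numbers $f\alpha_l-n_l(f)$ all exceed $-1$. They sum to zero, so each has absolute value at most $d$.

Track each centre in its own frames. Apply \eqref{eq:Q} to all $d(d+1)$ pairs of a centre and an axis. Since $B\ge\log N$, with probability at least $1-e^{-B}$ all the sums $Q_i$ stay bounded by $CB$, where $C$ depends only on $d$. On this event, for all $T\le N$,
\[
\Big|\sum_{t\le T}(r_t-v)\Big|\le n\big(d(d+1)CB+d(d+1)\sqrt d+2\epsilon F+\sqrt d\big)\le C_dB\sqrt{HN}.
\]
The four terms come from the sums $Q_i$, the rounding of the $\alpha_l$, the approximation of $v$, and the unfinished frame. Some value of the seed does at least as well as the average. Fixing it gives a deterministic policy.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

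We use repeatedly that $\exp(O(K^3\log K))=j^{o(1)}$, whereas $M\ge j^6$.

The \emph{type} of a model consists of $k$, the maps $s(\cdot)$ and $r(\cdot,\cdot)$, and the support of $P$. There are $j^{o(1)}$ types in $\Theta_K$, and each is compact. On each type, $L_\theta$ is continuous. So is the support function of $\C_\theta$, since by \eqref{eq:finite} it is a uniform limit of continuous functions. Hence the maxima in the algorithm are attained.

\subsection{The total deficit}

Let $j$ be large. An epoch has at most $2M^{K+1}$ marks, and hence at most that many trials. A model stint starts only at the beginning of the epoch or just after a failure. So there are at most $1+M+4M^{K+1}\le5M^{K+1}$ stints.

Rates are nonnegative and promises have norm at most $\Delta$. Thus no coordinate of a deficit ever exceeds $2\Delta$. At any time, the total deficit of any collection of stints of the epoch is therefore at most
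\[
10M^{K+4}\sqrt N\le10\cdot2^{K+4}j^{(K^2+2)(K+4)}\sqrt N\le\tfrac14\,j^{5K^3}\sqrt N
\]
in each coordinate. Summing over epochs, the total deficit up to time $T$ of any collection of stints from large epochs is at most
\begin{equation}\label{eq:total}
\sqrt T\,(\log_2T)^{5K^3}=o(T),\qquad K=K_{\lfloor\log_2T\rfloor}.
\end{equation}
This bound is deterministic.

\subsection{Proof of part (i)}

Fix $\eta>0$. Mixing an optimal point with a strictly feasible one gives $x\in\C$ with $x>R$ and $U(x)>U^*-\eta$. By Lemma~\ref{lem:region} and continuity, some catalogue entry $(\pi,v,u)$ has $u>U^*-\eta$ and
\[
\frac{n}{n+1/2}\,x_\pi>v,
\]
where $n$ is the length of $\pi$ and $x_\pi$ is its mean throughput.

Consider an unending trial of this entry. Its position in the current cycle is a finite irreducible aperiodic Markov chain, independent of $Z$. The stationary version of this chain is mixing, so its product with $Z$ is ergodic. Apply the ergodic theorem to the volume of a repetition of $\pi$, counted at its starting slot. The lower limit of the throughput of the trial is then at least $nx_\pi/(n+1/2)$ almost surely. This remains true when we condition on a repetition starting in slot $1$.

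Hence the supremum of the deficit of the trial, over all times and coordinates, is almost surely finite. Let $q_L(Z)$ be the conditional probability, given $Z$, that it exceeds $L$. Then $\E q_L\to0$ as $L\to\infty$.

For large $j$ the entry is among the first $K$. Let $\nu$ be its rank in epoch $j$. Attach independent coins to each of its marks. Call a mark \emph{bad} if an uninterrupted trial started there would eventually fail. Given $Z$, the $M^{\nu+1}$ marks are bad independently. The conditional mean of the fraction of bad marks is
\[
N^{-1}\sum_{\tau=N}^{2N-1}q_\Delta(Z_\tau,Z_{\tau+1},\dots).
\]
By the ergodic theorem, its upper limit is almost surely at most $\E q_L$ for every integer $L$. So it tends to zero. Since $M^{\nu+1}\ge j$, Hoeffding's inequality and the Borel--Cantelli lemma show that the fraction of bad marks tends to zero almost surely.

Call a slot \emph{covered} if a stint of level at least $u$ runs in it. Every slot marked by our entry is covered. A maximal uncovered interval of the epoch thus has length at most $2N/M^{\nu+1}$.

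Interruptions only raise the level. So each such interval begins at the start of the epoch, or just after the failure of a stint of level at least $u$. That stint is one of the following:
\begin{itemize}
\item one of at most $M$ failed model stints;
\item one of at most $2M^\nu$ trials of better rank;
\item a trial of our entry started at a bad mark.
\end{itemize}
The uncovered fraction of the epoch is therefore at most
\[
2\big(1+M+2M^\nu+\#\{\text{bad marks}\}\big)/M^{\nu+1}\longrightarrow0 .
\]
It follows that only $o(T)$ of the first $T$ slots are uncovered.

Let $\bar v_T$ be the average promise over the covered slots up to $T$. Then $\bar v_T\ge R$, and concavity gives $U(\bar v_T)\ge u$. By \eqref{eq:total},
\[
\bar r_T\ge(1-o(1))\bar v_T-o(1)\ind .
\]
The ergodic theorem for $\sum_ar_t(a)$ shows that $\bar r_T$, and hence $\bar v_T$, is bounded. Continuity and monotonicity of $U$ now give $\liminf\bar r_T\ge R$ and $\liminf U(\bar r_T)\ge U^*-\eta$. Let $\eta\to0$ along a sequence.\qed

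\subsection{Analyticity of the log-likelihood}

For a complex array $\zeta$ indexed by the support of $P$, let $L_{\theta,\zeta}(\omega)$ be the likelihood with each entry $P(\sigma,\sigma')$ multiplied by $e^{\zeta(\sigma,\sigma')}$. Put $\rho=K^{-4K-1}/64$.

\begin{lemma}\label{lem:an}
Let $\theta\in\Theta_K$, and let $\omega$ be a word of length $\ell$ with $L_\theta(\omega)>0$. On the polydisc $\|\zeta\|_\infty<\rho$ we have $L_{\theta,\zeta}(\omega)=L_\theta(\omega)e^{\Phi(\zeta)}$, where $\Phi$ is holomorphic, $\Phi(0)=0$ and $|\Phi|\le2\ell$.
\end{lemma}

\pf The ratio $L_{\theta,\zeta}/L_\theta$ is the posterior expectation of $\exp\sum_{t<\ell}\zeta(X_t,X_{t+1})$ given $\omega$. The posterior law is that of an inhomogeneous Markov chain. Let $S_t$ be its support at time $t$, and put $\beta_t=D_{o_t}P\cdots D_{o_\ell}\ind$.

For $t+K\le\ell$, let $A_t=D_{o_t}P\cdots D_{o_{t+K-1}}P$. Its support is a product, so all its entries on $S_t\times S_{t+K}$ lie in $[K^{-K},1]$. On $S_t$ we have $\beta_t(\sigma)=\sum_{\sigma'\in S_{t+K}}A_t(\sigma,\sigma')\beta_{t+K}(\sigma')$. Hence any two values of $\beta_t$ on $S_t$ have ratio at most $K^K$. The same holds when $t+K>\ell$, since these values then lie in $[K^{-K},1]$. The row sums of $A_t$ are at most one, so the $K$-step posterior transition probabilities satisfy
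\[
A_t(\sigma,\sigma')\beta_{t+K}(\sigma')/\beta_t(\sigma)\ge\kappa:=K^{-2K}\qquad(\sigma\in S_t,\ \sigma'\in S_{t+K}).
\]

Let $t_i=1+iK$ for $0\le i\le I$, where $t_I\le\ell<t_I+K$. For $\sigma\in S_{t_i}$, let $g_i(\sigma)$ be the posterior expectation of $\exp\sum_{t_i\le t<\ell}\zeta(X_t,X_{t+1})$ given $X_{t_i}=\sigma$. Put $\delta=2K\rho=\kappa^2/32$. Then $|g_I-1|\le\delta$, and
\[
g_i(\sigma)=\sum_{\sigma'}Q_i(\sigma,\sigma')\big(1+\epsilon_i(\sigma,\sigma')\big)g_{i+1}(\sigma').
\]
Here $Q_i$ is stochastic with all entries at least $\kappa$, and $|\epsilon_i|\le e^{K\rho}-1\le\delta$.

Let $c_i$ be the value of $g_i$ at a fixed state of $S_{t_i}$. Let $\operatorname{osc}$ denote the diameter of the range of a function, and put $\eta=\kappa/4$. We claim that $c_i\ne0$ and $\operatorname{osc}g_i\le\eta|c_i|$ for all $i$. This is clear for $i=I$. If it holds for $i+1$, then
\[
|c_i-c_{i+1}|\le(\eta+2\delta)|c_{i+1}|,\qquad
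\operatorname{osc}g_i\le\big((1-\kappa)\eta+4\delta\big)|c_{i+1}| .
\]
Since $\eta^2+2\delta\eta+4\delta\le\kappa\eta$, the claim follows for $i$.

The likelihood ratio is an average of the values of $g_0$. It is thus the product of $c_I$, the $I$ quotients $c_i/c_{i+1}$, and one factor within $\eta$ of $1$. These $I+2\le2\ell$ factors are holomorphic, equal $1$ at $\zeta=0$, and stay within $1/2$ of $1$. Let $\Phi$ be the sum of their principal logarithms.\qed

\subsection{Few model stints fail}

Let the true model $\theta^*$ lie in $\Theta_K$, and let $j$ be large. For the word $\omega$ of a stint, put
\[
f_\omega(\theta)=\log L_{\theta^*}(\omega)-\log L_\theta(\omega).
\]
Call the epoch \emph{good} if every failed model stint in it, with model $\theta$ and word $\omega$, satisfies
\begin{equation}\label{eq:good}
f_\omega(\theta)\ge M^2\qquad\text{and}\qquad f_\omega(\theta')\ge-M\quad\text{for all }\theta'\in\Theta_K .
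\end{equation}

\begin{lemma}\label{lem:good}
The epoch is good with probability at least $1-N^{-2}$.
\end{lemma}

\pf On each type, use the logarithms of the nonzero entries of $P$ as coordinates. Choose one model from each nonempty cube of a grid of side $1/N$. This gives a net $\mathcal N$ with $\log|\mathcal N|=O(K^2j)$. Every $\theta'\in\Theta_K$ has a net point $\theta''$ such that $L_{\theta'}\le eL_{\theta''}$ on all words of length at most $N$.

Fix a slot. Condition on the marks and on the history before this slot, and suppose that a model stint with model $\theta$ starts in it. Let $\Omega$ be the set of words of length at most $N$ at which the stint would fail if it were not interrupted. This set is prefix-free, and its words are consistent with one deterministic policy. Hence $\sum_\Omega L_{\theta''}\le1$ for every $\theta''$. Moreover $2C_dM^2\sqrt{HN}\le\Delta$, so Theorem~\ref{thm:track} gives $\sum_\Omega L_\theta\le e^{-2M^2}$.

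The conditional law of the hidden state in this slot is at most $K$ times the uniform law. So the stint fails with the word $\omega$ with conditional probability at most $KL_{\theta^*}(\omega)$.

The words with $L_{\theta^*}<e^{M^2}L_\theta$ therefore have total probability at most $Ke^{-M^2}$. Those with $L_{\theta''}>e^{M-1}L_{\theta^*}$ for some $\theta''\in\mathcal N$ have total probability at most $|\mathcal N|Ke^{1-M}$. All other words satisfy \eqref{eq:good}. A union bound over the $N$ slots finishes the proof.\qed

\begin{lemma}\label{lem:count}
In a good epoch, fewer than $M$ model stints fail.
\end{lemma}

\pf Split each type into cells by a grid of side $\rho/2$ in the same coordinates. There are $j^{o(1)}$ cells. Fix a cell and a base model in it. Every model $\theta$ of the cell is obtained from the base model by a real $\zeta$ with $\|\zeta\|_\infty\le\rho/2$. Let $\varphi(\theta)\in[-1,1]^p$ list the monomials in $\zeta/\rho$ whose exponents are all below $2j$. Then $p\le(2j)^{K^2}$.

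Suppose that the failed stints with models in this cell are, in order, $(\theta_1,\omega_1),\dots,(\theta_{J+1},\omega_{J+1})$. The algorithm ensures that $J<M$. For $i<l$, plausibility of $\theta_l$ and \eqref{eq:good} give $|f_{\omega_i}(\theta_l)|\le M$. In particular, for $i\le J$ the likelihood of $\omega_i$ is positive on the whole cell, because positivity depends only on the type.

Apply Lemma~\ref{lem:an} at the base model. By Cauchy's estimates, the Taylor coefficients of $\Phi$ in the variable $\zeta/\rho$ have modulus at most $2N$. On the cell, the monomials omitted from $\varphi$ contribute at most $2NK^22^{K^2-2j}\le1$. A positive likelihood lies in $[K^{-N},1]$, so the constant term of $f_{\omega_i}$ has modulus at most $N\log K$. Thus, for $i\le J$, there are $c_i\in[-N^2,N^2]^p$ with
\[
|f_{\omega_i}(\theta)-c_i\cdot\varphi(\theta)|\le1\quad\text{on the cell}.
\]

Write $\varphi_l=\varphi(\theta_l)$ and $A_l=p^{-1}I+\sum_{i<l}c_ic_i^{\mathsf T}$. For $l\le J$ we have
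\[
\varphi_l^{\mathsf T}A_l\varphi_l\le M(M+1)^2,\qquad c_l\cdot\varphi_l\ge M^2-1 .
\]
The Cauchy--Schwarz inequality gives $c_l^{\mathsf T}A_l^{-1}c_l\ge(M-1)^2/M\ge1$. Hence $\det A_{l+1}\ge2\det A_l$, and
\[
2^J\le\frac{\det A_{J+1}}{\det A_1}\le(1+p^2MN^4)^p\le N^{8p}.
\]
So $J\le8jp$. Summing over the cells, the number of failures is at most $j^{o(1)}\cdot9j(2j)^{K^2}<j^{K^2+2}\le M$.\qed

\subsection{Proof of part (ii)}

In a good epoch, $\theta^*$ is always plausible by \eqref{eq:good}. By Lemma~\ref{lem:count}, the limit on failures is never reached. So whenever no stint is running, step 1 starts one of level at least $U^*$. Step 2 only raises the level. Every slot of the epoch therefore carries a promise in the convex set $\mathcal G=\{v\ge R:U(v)\ge U^*\}$.

Let $j_0$ be an epoch from which $\theta^*\in\Theta_{K_j}$ and all the estimates for large $j$ hold. It can be chosen uniformly over $\theta^*\in\Theta_{K_0}$. Let $\Gamma$ be the number of slots that precede epoch $j_0$ or lie in a later epoch that is not good. By Lemma~\ref{lem:good},
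\[
\E\Gamma\le2^{j_0}+\sum_{j\ge j_0}2^{-j}.
\]
To these slots assign as promise an optimal point of \eqref{eq:opt}, which lies in $\mathcal G\cap[0,1]^d$. They contribute at most $\Gamma$ to each coordinate of the deficit.

Let $v_T\in\mathcal G$ be the average promise up to time $T$. Then \eqref{eq:total} gives \eqref{eq:rate}. The argument used $K_j\to\infty$ only to ensure that $\theta^*\in\Theta_{K_j}$, which proves the last assertion of the theorem.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Part (i)}

This is the standard two-point argument. Let all slots be i.i.d., with two equally likely states and static rate $1$. Put $\delta=1/(8\sqrt T)$. The mobile rate is Bernoulli, with mean $1/2+\delta$ in one state and $1/2-\delta$ in the other. Exchanging the states gives a second model. Both lie in $\Theta_6$, are strictly feasible, and have $U^*=1/4+\delta/2$.

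Call an action \emph{wrong} if it does not maximize the conditional mean of $r_{t,1}+r_{t,2}/2$. In either model,
\[
(U^*-\E\bar r_{T,1})+\tfrac12(R_0-\E\bar r_{T,2})=\delta\,\E[\text{fraction of wrong actions}].
\]
The Kullback--Leibler divergence between the two laws of the history is at most $16T\delta^2=1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. Each action is wrong in exactly one model, so in one of the models the expected fraction is at least $1/4$. The larger of the two shortfalls is then at least $\delta/6$.\qed

\subsection{Part (ii)}

Let $(\chi_t)$ be a binary process, and let the state be constant. Action $*$ delivers $(0,1)$. Action $a\in\{0,1\}$, which we call a guess, delivers $(1,\ind\{\chi_t=a\})$. Take $R=(0,1)$ and $U(x)=x_1$. The problem is always feasible, and $\bar r_{T,1}$ is the fraction of guesses. Suppose that one policy satisfies the conclusion for all stationary ergodic $\chi$.

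We choose primes $L_1<L_2<\cdots$ inductively, with $L_0=1$ and $\delta_i=2^{-i}/L_{i-1}$. Let $\chi^i$ be the periodic extension of an i.i.d.\ Bernoulli$(\delta_i)$ word of length $L_i$, with a uniform phase. All words and phases are independent.

To choose $L_i$, let $\tilde\chi$ be the sum modulo two of $\chi^1,\dots,\chi^{i-1}$ and an independent i.i.d.\ Bernoulli$(\delta_i)$ sequence. Given the finitely many words, $\tilde\chi$ is stationary and ergodic. Each guess is wrong with conditional probability at least $\delta_i$, so $\E\bar r_{T,2}\le1-\delta_i\E\bar r_{T,1}$. Meeting the requirement therefore forces $\E\bar r_{T,1}\to0$. Choose a prime $L_i>L_{i-1}$ with $\E\bar r_{L_i,1}\le2^{-i}$ under $\tilde\chi$.

Now let $\chi$ be the sum modulo two of all the $\chi^i$. In each slot this sum is almost surely finite. The laws of the first $L_i$ terms of $\chi$ and of the corresponding $\tilde\chi$ are within total variation distance $L_i\sum_{l>i}\delta_l\le2^{-i}$. Hence $\E\bar r_{L_i,1}\le2^{1-i}$ under $\chi$, and $\bar r_{L_i,1}\to0$ almost surely.

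By Fubini's theorem, we can fix the words so that this limit still holds and their densities of ones are summable. With only the phases random, $\chi$ is a factor of the rotation by $(1,1,\dots)$ on $\prod_i\mathbb Z/L_i\mathbb Z$. This rotation is ergodic and has zero entropy. So $\chi$ is stationary and ergodic, and the conditional entropy of $\chi_t$ given $\chi_1,\dots,\chi_{t-1}$ tends to zero.

Every guess reveals $\chi_t$. A policy that knows the law and always guesses the more likely value thus has error probability tending to zero. Hence $(1,1)\in\C$ and $U^*=1$. This contradicts $U(\bar r_{L_i})\to0$.\qed

\end{document}
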